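# On the Complexity of Ordinal Clustering: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the pairwise distances on a finite set are known only through their order. Ordinal clustering asks for an edge-weighted tree, with that set as its leaves, whose path lengths come in the given order. Shah and Farach-Colton proved this NP-hard for *total orders*, which compare all distances, and for *triangle orders*, which compare distances with a common end point. We prove both theorems by one short reduction from quartet consistency. It uses nine points per quartet and no other points, and the orders it produces have no ties. The only results assumed are the NP-hardness of quartet consistency and the four-point condition.

## 1 Introduction

A weighted tree describes a hierarchy of clusters, and in biology it describes a phylogeny. Measured distances are often less trustworthy than their ranking, so it is natural to ask for a tree that reproduces the ranking alone. Deciding whether such a tree exists is called *Total Ordinal Clustering* (OC) when all distances are ranked. It is called *Triangle Ordinal Clustering* (TOC) when the three sides of each triangle are ranked.

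For trees with unit weights and no vertices of degree two, Kannan and Warnow [1] solved the triangle problem in polynomial time. Kearney, Hayward and Meijer [2] did the same for total orders. Shah and Farach-Colton [3] showed that both problems are NP-hard for weighted trees. Their theorem on TOC is the starting point of the proof by Dupré la Tour, Lafond and Ndiaye [4] that recognizing leaf powers is NP-complete.

The reduction in [3] is from quartet consistency. It encodes each quartet by a 38-leaf counter-example to the midpath tree conjecture, adds dummy leaves, and sums 32 inequalities. Total orders then need a second system of weights. Babson [5] gave another proof for triangle orders, from 3-SAT, with 48 points and 48 inequalities per clause.

We keep the plan of [3]: one gadget per quartet, with the gadgets placed at different scales around a small unknown tree. Scales that grow geometrically appear in [5], and both papers force an edge by adding up comparisons. The simplification comes from a new gadget of nine points on four rays.

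- Six inequalities and two four-point identities force the quartet. Midpath trees and dummy points are not needed.
- In the tree we build, the distances inside a gadget are given by one formula. The whole order, and not only its triangle part, can be read from that formula and a base-100 expansion. So one instance serves for both problems.

Section 2 fixes the definitions and states the two results we assume. Section 3 describes the gadget. Sections 4 and 5 prove the NP-hardness of TOC and OC, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Realizability

For a tree $T$ with non-negative edge weights, let $T(p,q)$ be the length of the path from $p$ to $q$. We write $pq$ for an unordered pair of distinct points. Let $\prec$ be an order on the pairs of a set $X$. A tree $T$ with leaf set $X$ *realizes* the order if $pq\prec xy$ implies $T(p,q)<T(x,y)$, and tied pairs have equal lengths.

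The *triangle order* of a total order is generated by its comparisons of the form $px\prec py$. OC asks whether a given total order is realizable, and TOC asks the same of a triangle order.

Our orders will have no ties, and the trees we construct will have positive weights. Hence the theorems hold whether or not ties and zero weights are allowed.

### 2.2 The Four-Point Condition

For any four leaves $p,q,x,y$ of a weighted tree, the largest of the sums
$$T(p,x)+T(q,y),\qquad T(p,y)+T(q,x),\qquad T(p,q)+T(x,y)$$
is attained at least twice [6]. We need one standard consequence, which is also used in [4].

**Lemma 1.** *If $T(p,x)<T(p,y)$ and $T(q,y)<T(q,x)$, then*
$$T(p,y)+T(q,x)=T(p,q)+T(x,y).$$

*Proof.* The first of the three sums is smaller than the second, so the second equals the third. □

### 2.3 Unrooted Quartet Consistency (UQC)

A *quartet* $ab|cd$ consists of two disjoint pairs of elements. A tree *displays* it if some edge separates the leaves $a,b$ from the leaves $c,d$. Equivalently, the path from $a$ to $b$ and the path from $c$ to $d$ have no common vertex.

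**Problem:** Unrooted Quartet Consistency.
**Input:** A finite set $S$ and a set $Q$ of quartets on $S$.
**Question:** Is there a tree with leaf set $S$ that displays every quartet in $Q$?

Steel [7] proved that UQC is NP-complete. We assume that every element of $S$ occurs in a quartet, since deleting the other elements does not change the answer.

## 3 A Nine-Point Gadget

Each point $p$ of the construction has a *ray*, which is an element of $S$, and a *height* $h(p)>0$. Define
$$H(p,q)=\begin{cases}|h(p)-h(q)|&\text{if $p$ and $q$ are on the same ray,}\\ h(p)+h(q)&\text{otherwise.}\end{cases}$$
This is the distance we would get if all rays issued from one center.

The *gadget* for the quartet $ab|cd$ at scale $N$ is the following list of nine new points:
$$a_1,\ c_2,\ a_3,\qquad b_4,\ c_8,\ a_{10},\qquad d_5,\ a_{11},\ c_9. \tag{1}$$
The point $s_k$ is on ray $s$ and has height $kN$. A pair is *short* if its two points belong to the same gadget and their rays are that gadget's $a$ and $b$, or its $c$ and $d$.

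```
 a11 - a10 ------ a3 -- a1 --.             .-- c2 ------ c8 - c9
                              >---- z ----<
             b4 -------------'             '---------- d5
```

**Fig. 1.** The gadget in a tree that displays $ab|cd$. When heights are measured from $z$, the distances agree with $H$ except on the short pairs.

Given a collection of gadgets, concatenate their lists (1), and let $\pi(p)=2^{-j}$ for the $j$-th point $p$. Order all pairs by the following rules.

- **R1.** The pair with smaller $H$ comes first.
- **R2.** Among pairs with equal $H$, the short pairs come first.
- **R3.** In any remaining tie, the pair $pq$ with smaller $\pi(p)+\pi(q)$ comes first.

Distinct pairs have distinct sums $\pi(p)+\pi(q)$, so the rules define a total order $\tau$ without ties. Let $\Delta$ be its triangle order.

The heights are chosen so that, under $H$, the points $a_1,c_2,a_3$ are the midpoints of the sides of two triangles, $b_4c_8a_{10}$ and $d_5a_{11}c_9$. This creates six ties in $H$, and the way they are broken forces the quartet.

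**Lemma 2.** *If $T$ realizes $\Delta$, then in every gadget*
$$T(a_3,b_4)+T(c_2,d_5)<T(a_3,d_5)+T(c_2,b_4). \tag{2}$$

*Proof.* The order $\Delta$ gives the following six inequalities.

| inequality | $H/N$ on both sides | reason |
|---|---|---|
| $T(a_3,b_4)<T(a_3,a_{10})$ | 7 | R2 |
| $T(a_1,a_{10})<T(a_1,c_8)$ | 9 | R3 |
| $T(c_2,c_8)<T(c_2,b_4)$ | 6 | R3 |
| $T(c_2,d_5)<T(c_2,c_9)$ | 7 | R2 |
| $T(a_1,c_9)<T(a_1,a_{11})$ | 10 | R3 |
| $T(a_3,a_{11})<T(a_3,d_5)$ | 8 | R3 |

By R1 we have $a_1a_3\prec a_1a_{10}$ and $a_{11}a_{10}\prec a_{11}a_3$. So Lemma 1 gives
$$T(a_1,a_{10})+T(a_3,a_{11})=T(a_1,a_{11})+T(a_3,a_{10}).$$
By R1 we also have $a_1c_2\prec a_1c_8$ and $c_9c_8\prec c_9c_2$. So Lemma 1 gives
$$T(a_1,c_9)+T(c_2,c_8)=T(a_1,c_8)+T(c_2,c_9).$$
Add the six inequalities and subtract these two identities. What remains is (2). □

## 4 NP-hardness of Triangle Ordinal Clustering (TOC)

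**Theorem 1.** *TOC is NP-hard, even for orders without ties.*

*Proof.* Let $(S,Q)$ be an instance of UQC with $m$ quartets. For $i=1,\dots,m$, take the gadget for the $i$-th quartet at scale $100^i$. Let $\tau$ and $\Delta$ be the orders of Section 3 on these $9m$ points. All numbers involved have $O(m)$ bits, so both orders can be computed in polynomial time. Lemmas 3 and 4 show that $\Delta$ is realizable exactly when some tree displays all of $Q$. □

**Lemma 3.** *If $\Delta$ is realizable, then some tree with leaf set $S$ displays every quartet in $Q$.*

*Proof.* Let $T$ realize $\Delta$. All $9m$ heights are distinct. Let $o$ be the lowest point, which is $a_1$ of the first gadget. For $s\in S$, let $r_s$ be the lowest point on ray $s$ other than $o$. We show that $r_s$ can stand for its whole ray.

Take $p\notin\{o,r_s\}$ on ray $s$, and $q\ne o$ on another ray. Since $h(o)<h(r_s)<h(p)$,
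$$H(p,r_s)=h(p)-h(r_s)<h(p)-h(o)\le H(p,o),$$
$$H(q,o)\le h(q)+h(o)<h(q)+h(r_s)=H(q,r_s).$$
By R1 and Lemma 1,
$$T(p,q)-T(r_s,q)=T(p,o)-T(r_s,o). \tag{3}$$
This holds trivially for $p=r_s$ as well. The right side does not depend on $q$.

Now fix $ab|cd\in Q$. The four points in (2) lie on four different rays, none of them is $o$, and each occurs once on each side. By (3), replacing one of them by the point $r_s$ of its ray changes both sides by the same amount. After four such replacements,
$$T(r_a,r_b)+T(r_c,r_d)<T(r_a,r_d)+T(r_c,r_b).$$

If the paths from $r_a$ to $r_b$ and from $r_c$ to $r_d$ shared a vertex $v$, the left side would be the sum of the distances from $v$ to the four leaves. By the triangle inequality, that sum is at least the right side. So the two paths are disjoint. Hence the subtree of $T$ spanning the leaves $r_s$, with each $r_s$ renamed $s$, displays every quartet in $Q$. □

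**Lemma 4.** *If some tree with leaf set $S$ displays every quartet in $Q$, then $\tau$ is realizable, and hence so is $\Delta$.*

*Proof.* Let $K$ be such a tree. Give all its edges the same length $\lambda$, chosen so that their total length is 1. Attach a half-line to each leaf $s$, to serve as ray $s$.

Let $ab|cd$ be the $i$-th quartet. In $K$, the path from $a$ to $b$ is joined to the path from $c$ to $d$ by a connecting path of length $w_i\ge\lambda$. Let $z_i$ be the midpoint of this connecting path, as in Figure 1. For each point $p$ of the $i$-th gadget, find the position on its half-line at distance $h(p)$ from $z_i$. Attach $p$ there as a leaf, by an edge of length $\lambda\pi(p)$. Finally, cut off the unused ends of the half-lines. We check that the resulting tree $T$ obeys the three rules.

*Pairs with different $H$.* A point $p$ on ray $s$ is attached at a distance between $h(p)-1$ and $h(p)$ from $s$. Paths in $K$ have length at most 1, and any two of the new leaf edges have total length less than 1. Hence $|T(p,q)-H(p,q)|\le2$ for every pair. The values of $H$ are multiples of 100, so $T$ obeys R1.

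*Pairs with equal $H$.* We first show that two distinct pairs with equal $H$ lie within one and the same gadget. An integer has at most one expansion $\sum_i t_i100^i$ with integer digits $|t_i|<50$. For a pair inside gadget $i$, the value of $H$ is $t\cdot100^i$ with $1\le t\le21$. It has one nonzero digit, whose position identifies the gadget. For points of heights $k\cdot100^i$ and $l\cdot100^j$ with $i>j$, the value is $k\cdot100^i\pm l\cdot100^j$. It has two nonzero digits, whose positions and absolute values identify both points. This proves the claim.

It remains to compare pairs inside gadget $i$, where all heights are measured from $z_i$. The paths from $z_i$ to rays $a$ and $b$ share a segment of length $w_i/2$, and so do the paths to rays $c$ and $d$. The paths to any other two of the four rays leave $z_i$ in opposite directions. Therefore
$$T(p,q)=H(p,q)+\lambda\bigl(\pi(p)+\pi(q)\bigr)-\begin{cases}w_i&\text{if $pq$ is short,}\\0&\text{otherwise.}\end{cases}$$
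Since $0<\lambda(\pi(p)+\pi(q))<\lambda\le w_i$, the tree orders pairs with equal $H$ first by R2 and then by R3. So $T$ realizes $\tau$. □

## 5 NP-hardness of Total Ordinal Clustering (OC)

The instance of Section 4 serves without change.

**Theorem 2.** *OC is NP-hard, even for orders without ties.*

*Proof.* Map $(S,Q)$ to $\tau$. If some tree displays all of $Q$, then $\tau$ is realizable by Lemma 4. Conversely, a tree that realizes $\tau$ also realizes $\Delta$, so by Lemma 3 some tree displays all of $Q$. □

## 6 Conclusion and Future Work

The reduction shows that it is NP-hard to distinguish a realizable total order from one whose triangle order is already unrealizable.

Our scales are exponential in $m$, whereas those of [3] are polynomial. This does not affect the theorems, because the output is an order and contains no weights. The consequence noted in [3] for unit-weight trees with degree-two vertices allowed also follows: the weights in Lemma 4 are positive rationals, so we may clear denominators and subdivide the edges.

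We do not know whether a quartet can be encoded in this way with fewer than nine points.
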